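# Learning Populations in Arbitrary Statistical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ individuals has an unknown distribution $p_i$, and we see $t$ independent draws from each. If the $p_i$ lie in a class of Hellinger metric dimension $D$, classical theory estimates each of them to error $O(\sqrt{D/t})$. For coins, Tian, Kong and Valiant showed that the *histogram* of the $p_i$ can be recovered to the quadratically smaller error $O(1/t)$. We prove that this gain holds in every statistical model. The population can be recovered to earth mover's distance
$$O\Big(\frac Dt+\frac{D}{\sqrt{t\log n}}+n^{-1/(2D+6)}\Big),$$
with an absolute constant. We assume no smoothness, no linear structure and no bound on likelihood ratios. The first two terms are optimal, and with more individuals the class need not be known. The result follows from an extrapolation inequality for exchangeable sequences: for mixtures over such a class, the law of $t$ draws approximately determines the law of about $t^2/D$ draws.

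## 1 Introduction

Many datasets describe a great number of individuals and say little about each one. Tian, Kong and Valiant [18] showed that the population can then be learned much more accurately than its members. From $t$ flips of each of many coins, each bias is known only to within $1/\sqrt t$, while the histogram of biases is known to within $1/t$.

Their proof uses the fact that the binomial likelihood is a polynomial in one parameter. Individuals, however, are rarely coins. A cell is a distribution over thousands of genes, and a patient may be a density of waiting times. We ask which models allow the quadratic gain, and how it depends on the complexity of the model.

**Example 1.** Suppose that each individual follows one of $k$ unknown distributions on a large alphabet. Their span can have dimension $k$, and exact identification can require $t=2k-1$ [16]. Even if the $k$ distributions are known, locating one individual to within $\epsilon$ can take order $(\log k)/\epsilon^2$ draws. We show that $O((\log k)/\epsilon)$ draws per individual suffice to learn the whole population to within $\epsilon$.

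We work with densities on a countably generated $\sigma$-finite measure space $\mathcal X$. The Hellinger distance is $h(p,q)=\|\sqrt p-\sqrt q\|_2$. It lies between the total variation distance and $\sqrt2$. A *population* is a Borel probability measure on densities, and $\|P-Q\|_W$ is the earth mover's distance with cost $h$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Definition 1.** A class $\mathcal F$ has *dimension at most $D\ge1$ above scale $\epsilon$* if, for every $r\ge\epsilon$, there is a set $S_r$ of densities such that:

- every member of $\mathcal F$ is within distance $r$ of $S_r$;
- every ball of radius $R\ge r$ contains at most $(2R/r)^D$ points of $S_r$.

This is a form of Le Cam's metric dimension [8]. It is the classical condition under which $O(D/\epsilon^2)$ draws suffice to estimate one individual. It is also our only structural assumption.

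**Theorem 1.** *Let $0<\epsilon\le1/8$ and $0<\delta<1$. Let $\mathcal G$ be a known class covered by $M$ balls of radius $\epsilon$. Let $p_1,\dots,p_n$ lie in an unknown class $\mathcal F\subseteq\mathcal G$ of dimension at most $D$ above scale $\epsilon$, and put $P=\frac1n\sum_i\delta_{p_i}$. Suppose that*
$$t\ge\frac{CD}{\epsilon},\qquad n\ge\frac C{\epsilon^2}\Big(\frac3\epsilon\Big)^D\exp\Big(\frac{CD^2}{t\epsilon^2}\Big)\log\frac M{\epsilon\delta}.$$
*There is an estimator which, given $\mathcal G,D,\epsilon$ and $t$ independent draws from each $p_i$, returns $Q$ with $\|P-Q\|_W\le C\epsilon$ with probability at least $1-\delta$. The same holds with $P_{pop}$ in place of $P$ if the $p_i$ are drawn independently from a population $P_{pop}$ on $\mathcal F$.*

**Corollary 1.** *If $\mathcal F$ is known and has dimension at most $D$ above every scale, then for all $t\ge1$ and $n\ge2$ some estimator satisfies*
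$$\mathbb E\|P-Q\|_W\le C\Big(\frac Dt+\frac D{\sqrt{t\log n}}+n^{-1/(2D+6)}\Big).$$

For a known class, the requirements on both $t$ and $\log n$ are optimal up to absolute constants.

**Proposition 1.** *For each $d\ge1$ there is a class of dimension at most $4d$ above every scale with the following property. Suppose that $\epsilon\le c$ and that an estimator achieves $\|P_{pop}-Q\|_W\le\epsilon$ with probability at least $2/3$ for every $P_{pop}$ on the class. Then*
$$t\ge\frac{cd}\epsilon\qquad\text{and}\qquad\log n\ge c\Big(d\log\frac1\epsilon+\frac{d^2}{t\epsilon^2}\Big).$$

Theorem 1 comes from a statement that involves no loss function. For a signed measure $\sigma$ on densities, let $\sigma_t=\int p^{\otimes t}\,d\sigma(p)$. Thus $P_t$ is the law of $t$ draws from a random individual. We write $\|\cdot\|$ for the total variation norm, so $\|\sigma_t\|\le\|\sigma_m\|\le\|\sigma\|$ when $t\le m$. The next theorem reverses the first inequality.

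**Theorem 2 (extrapolation).** *Let $1\le t\le m$, and let $\mathcal F$ have dimension at most $D$ above scale $\sqrt{D/m}$. Every signed measure $\sigma$ on $\mathcal F$ with $\|\sigma\|\le1$ satisfies*
$$\|\sigma_m\|\le e^{CD}\big(\|\sigma_t\|+e^{-t}\big)^{ct/m}.$$

In particular, $P_t=Q_t$ implies $\|P_m-Q_m\|\le2\exp(CD-ct^2/m)$. Every statistic of $m\ll t^2/D$ draws then has nearly the same distribution under the two populations. This explains the quadratic gain: the individual error $\sqrt{D/m}$ equals $D/t$ at $m=t^2/D$.

Our results are statistical, and we do not claim an efficient algorithm. Proposition 1 concerns the worst class of a given dimension. Particular classes can be easier.

### 1.1 Related Work

The rate $1/t$ for coins appears in [18] and in the work of Li, Rabani, Schulman and Swamy [9]. Vinayak, Kong, Valiant and Kakade [20] proved that maximum likelihood attains the optimal rate $1/t+1/\sqrt{t\log n}$ for a polynomial range of $t$, which was widened in [12]. Local moment matching [6] gives related rates for unlabeled distributions. The multivariate theorem of [18] treats a fixed number of coins per individual. These arguments all approximate Lipschitz functions by polynomials in a few linear coordinates, and a class of small metric dimension need not have such coordinates.

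For populations on a $k$-dimensional subspace, [9] gives an efficient algorithm that uses $\tilde O(k^{11}/\epsilon^{10})$ draws per individual. Kim, Kubal and Schiebinger [7] study populations of cells with small intrinsic dimension. They analyze the plug-in estimator, and their bound uses order $1/\epsilon^2$ draws per expressed gene in each cell. Inverse bounds for finite mixtures of product measures are developed in [21]. The survey [13] notes how few results are available for infinite mixtures outside convolution models. We know of no earlier bound that improves on individual estimation under a metric entropy assumption alone.

Several ideas in the proof have precedents:

- Extrapolating a sample by a logarithmic factor is familiar from the unseen species problem [14, 19].
- Analytic continuation in a sampling rate is the method of lossy population recovery [3, 11, 15].
- Damping distant points before applying a local polynomial is used in noisy population recovery [4, 10].
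- Estimation by tests on a net is due to Le Cam and Birgé [1, 2, 8].
- The lower bound is a counting argument of a standard kind; compare [17].

The new ingredient is the analytic family of cutoffs in Lemma 2.

### 1.2 Organization of paper

Section 2 describes the steps of the argument and the estimator. Section 3 applies the results to several models. The appendices contain the proofs.

## 2 Learning a population of distributions

We follow the method of moments. The role of the moments is played by bounded statistics of $t$ draws whose expectations approximate Lipschitz functions of $p$. Theorem 2 will show that such statistics exist.

### 2.1 Estimating one individual

We begin with two classical consequences of Definition 1.

**Lemma 1.** *Let $\mathcal F$ have dimension at most $D$ above scale $r=\sqrt{D/m}$.*

*(a) For every density $p$ and every $0<\theta\le1$, we have $\sum_{q\in S_r}e^{-\theta mh^2(p,q)}\le(4/\theta)^D$.*

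*(b) There is an estimator $\hat q:\mathcal X^m\to S_r$ such that $\Pr_p[h(\hat q,p)>11\sqrt{L/m}]\le e^{-L}$ for all $p\in\mathcal F$ and $L\ge D$.*

### 2.2 Extrapolating in the number of draws

Fix a reference density $q$. For small $z>0$, many draws from $q+z(p-q)$ can be simulated with few draws from $p$. We would like to continue analytically from there to $z=1$. For complex $z$, however, the product measure has exponentially large norm. We therefore restrict it to samples that look typical for $q$.

The following heuristic explains how we do this. On a typical sample, the modulus of the likelihood ratio is governed by $\mathbb E_q\log|1+z(p/q-1)|$. To second order this is a negative multiple of $\operatorname{Re}z^2$. It is therefore controlled only in a quarter plane, which would give the exponent $(t/m)^2$ in Theorem 2. The exponent $t/m$ requires a half plane.

We obtain one by giving each draw its own weight. For $j=1,\dots,J$ and $\operatorname{Re}s>0$, put
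$$\tau_j=\tan\frac{(2j-1)\pi}{4J},\qquad z_j(s)=\frac{s^2}{s^2+\tau_j^2},\qquad a_j^{p,s}=q+\tfrac12z_j(s)(p-q).$$
For small $s$, the sum $\sum_j\log(1+z_j(s)(y-1))$ is roughly $2Js(\sqrt y-1)$. When $y$ is a likelihood ratio with respect to $q$, the mean of this expression under $q$ is $-Js$ times a squared Hellinger distance. Its real part is negative throughout the half plane, whatever the distribution of $y$.

The rigorous statement holds on the region
$$\Omega=\{s:\ 0<|s|\le2,\ \operatorname{Re}s\ge|s|^{21/20}/80\},$$
which is tangent to the imaginary axis at the origin.

**Lemma 2 (analytic cutoff).** *Let $\mathcal F$ have dimension at most $D$ above scale $r=\sqrt{D/J}$. For every density $q$ there is a set $A_q\subseteq\mathcal X^J$ such that $\chi_q(s;p)=\int_{A_q}\bigotimes_{j=1}^Ja_j^{p,s}$ satisfies:*

*(a) $\chi_q(1;p)\ge1-e^{-D}$ whenever $h(p,q)\le r$;*

*(b) $|\chi_q(s;p)|\le\exp\big(CD|s|^{-1/2}-cJ|s|^2h^2(p,q)\big)$ for all $p\in\mathcal F$ and $s\in\Omega$.*

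To prove Theorem 2, we split a test on $m$ draws according to the value of $\hat q$ and multiply each piece by its cutoff. The maximum principle then carries a bound from small real $s$ to $s=1$.

### 2.3 Close marginals imply close populations

Applying Theorem 2 at a geometric sequence of sample sizes gives a version of Jackson's approximation theorem for an arbitrary model.

**Theorem 3.** *Let $\mathcal F$ have dimension at most $D$ above scale $\epsilon\le1$, and let $t\ge CD/\epsilon$. For every 1-Lipschitz $f:\mathcal F\to[-1,1]$ there is $\Phi:\mathcal X^t\to\mathbb R$ with*
$$\sup_{p\in\mathcal F}|\mathbb E_p\Phi-f(p)|\le C\epsilon,\qquad\|\Phi\|_\infty\le\exp\Big(\frac{CD^2}{t\epsilon^2}\Big).$$

By Kantorovich duality, any two populations on $\mathcal F$ then satisfy
$$\|P-Q\|_W\le C\epsilon+\exp\Big(\frac{CD^2}{t\epsilon^2}\Big)\|P_t-Q_t\|.$$
This inequality applies to any procedure that fits the law of the data with a population on $\mathcal F$.

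### 2.4 Population recovery from generalized moments

Let $N=\lfloor(3/\epsilon)^D\rfloor$. Consider nonempty sets $Z$ of at most $N$ of the $M$ centers that cover $\mathcal G$. Let $Z^+$ be the set of densities within $3\epsilon$ of $Z$. Call $Z$ a *candidate* if $Z^+$ has dimension at most $2D$ above scale $8\epsilon$. For two candidates $Z$ and $Y$, the union $Z^+\cup Y^+$ has dimension at most $3D$ above that scale.

> **Algorithm 1: Population recovery**
>
> **Input:** $\mathcal G,D,\epsilon$, and samples $X_1,\dots,X_n\in\mathcal X^t$.
>
> 1. For each pair of candidates $Z,Y$, group the 1-Lipschitz functions $f:Z^+\cup Y^+\to[-1,1]$ by the values of $\lfloor f/\epsilon\rfloor$ on $Z\cup Y$. Choose one function from each group.
> 2. For each chosen function, take the statistic $\Phi$ given by Theorem 3 on $Z^+\cup Y^+$. Compute $\hat\Phi=\frac1n\sum_i\Phi(X_i)$.
> 3. Return a population $Q$, supported on $Y^+$ for some candidate $Y$, with $|\int\mathbb E_p\Phi\,dQ(p)-\hat\Phi|<2\epsilon$ for all these statistics. If there is none, return a fixed population.

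There are finitely many statistics. The last step can therefore be made measurable by searching a fixed countable list of populations whose vectors of expectations are dense.

## 3 Applications

### 3.1 Unknown sets in a large simplex

Let $\mathcal X$ be finite and let $\mathcal G$ contain all distributions on it, so that $\log M=O(|\mathcal X|\log(1/\epsilon))$. A population on any unknown set of dimension $D$ is learnable, with constant success probability, from
$$t=O(D/\epsilon),\qquad n=|\mathcal X|\,e^{O(D/\epsilon)}.$$
The set may be curved, branching or fractal, and it may span the whole simplex. The number of draws per individual does not depend on the alphabet. A set of $k\ge2$ points has dimension at most $\log_2k$, which gives Example 1.

### 3.2 Parametric and convex models

Suppose that $\theta$ ranges over a subset of $\mathbb R^d$ and that
$$a\|\theta-\theta'\|^\alpha\le h(p_\theta,p_{\theta'})\le b\|\theta-\theta'\|^\alpha$$
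for some $0<\alpha\le1$. Comparing volumes gives $D\le(d/\alpha)\log_2(6b/a)$. Corollary 1 thus covers models with discontinuous densities and moving supports.

A convex class of affine dimension $d$ has $D\le4d$. To see this, let $S_r$ be a maximal subset with pairwise distances greater than $r$, and let $K$ be the part of the class inside a ball of radius $R$. Since $h^2$ is convex, so is $K$. Put $\lambda=(r/4R)^2$. For $q\in S_r\cap K$, the set $q+\lambda(K-q)$ lies in $K$ and within $r/2$ of $q$. These sets are disjoint, so comparing volumes gives $|S_r\cap K|\le\lambda^{-d}\le(2R/r)^{4d}$.

### 3.3 Nonparametric models

If $\mathcal F$ can be covered by $\exp(O(\epsilon^{-a}))$ balls of radius $\epsilon$, then $D=O(\epsilon^{-a})$ above scale $\epsilon$. With enough individuals, the population error is $O(t^{-1/(1+a)})$, whereas the individual rate is $t^{-1/(2+a)}$. For $\alpha$-Hölder densities on $[0,1]^d$ that are bounded away from zero, the classical rate $t^{-\alpha/(2\alpha+d)}$ improves to $O(t^{-\alpha/(\alpha+d)})$.

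## A Proof of Lemma 1

For (a), split $S_r$ into the shells $lr/\sqrt\theta\le h(p,q)<(l+1)r/\sqrt\theta$. The sum is at most
$$(2/\sqrt\theta)^D\sum_{l\ge0}\big((l+1)e^{-l^2}\big)^D\le2(2/\sqrt\theta)^D\le(4/\theta)^D.$$

For (b) we use the tests of Le Cam and Birgé [1, 2, 8]. Between any two densities $q,q'$ there is a test on $m$ draws with the following property. If $p$ is within $h(q,q')/4$ of one of them, that one loses with probability at most $e^{-mh^2(q,q')/8}$.

Run these tests on all pairs in $S_r$. Let $\hat q$ minimize the distance to the farthest point that beats it, taken as zero for an unbeaten point. Choose $q_0\in S_r$ within $r$ of $p$, and let $R=10\sqrt{L/m}$. If no point farther than $R$ from $q_0$ beats $q_0$, then $h(\hat q,q_0)\le R$. By (a), this fails with probability at most $e^{-mR^2/16}64^D\le e^{-L}$. ∎

## B Proof of Lemma 2, the analytic cutoff

We repeatedly use $\int(p-q)^2/(p+q)\le2h^2(p,q)$. We also use the following inequality, valid for $b\ge0$ and $v\in\mathbb C$:
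$$|b+v|\le b+\operatorname{Re}v+\min\{|v|^2/(2b),\,2|v|\}.\tag{1}$$

The polynomial $T(x)=\frac12[(1+x)^{2J}+(1-x)^{2J}]$ has zeros $\pm i\tau_j$, so $T(x)=\prod_j(1+x^2/\tau_j^2)$. Hence, for $y\ge0$ and $x>0$,
$$\prod_j\big(1+z_j(s)(y-1)\big)=\frac{T(s\sqrt y)}{T(s)},\qquad\sum_jz_j(x)=\frac{xT'(x)}{2T(x)}\le Jx.\tag{2}$$
The last inequality follows from $T'(x)\le J(1+x)^{2J}\le2JT(x)$.

**Step 1: a bounded test statistic.** Fix a density $p$ and a point $s\in\Omega$. Write $h=h(p,q)$, $a_j=a_j^{p,s}$, $\bar p=(p+q)/2$, and
$$\gamma=\frac{|s|^{1/20}}{80},\qquad\beta=\frac\gamma{1000},\qquad\zeta_j=z_j(|s|),\qquad V=J|s|h^2.$$
Then $\cos\arg s\ge\gamma$ and $\sum_j\zeta_j\le J|s|$. Define
$$b_j=q+\beta\zeta_j(p-q),\qquad w_j=\frac{b_j}{a_j},\qquad f_j=-\log|w_j|,\qquad g_j=\frac{\zeta_j|p-q|}{q+\zeta_jp}.$$
Where $p=q=0$, set $w_j=1$ and $g_j=0$. Each $b_j$ is a probability density.

For $x,y\ge0$ we have $|x+s^2y|\ge\gamma(x+|s|^2y)$, as one sees by multiplying by $e^{-i\arg s}$ and taking real parts. Since $a_j=(\tau_j^2q+s^2\bar p)/(\tau_j^2+s^2)$, it follows that
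$$|z_j(s)|\le\zeta_j/\gamma,\qquad\min\{|a_j|,b_j\}\ge\beta(q+\zeta_jp),\qquad|a_j-b_j|\le\zeta_j|p-q|/\beta.$$
Consequently,
$$\max\{|w_j-1|,|f_j|\}\le\beta^{-2}g_j,\qquad g_j\le\frac{|p-q|}{p+q}\le1,\qquad\int g_j^2(q+\zeta_jp)\le2\zeta_jh^2.\tag{3}$$

**Step 2: its mean under $q$.** Put $y=\bar p/q$ on $\{q>0\}$. By (2), $\prod_j(a_j/q)=T(s\sqrt y)/T(s)$. Since $\operatorname{Re}s>0$, we have $|T(s\sqrt y)|\le|1+s\sqrt y|^{2J}$ and
$$|T(s)|\ge\tfrac12|1+s|^{2J}\Big(1-\Big|\frac{1-s}{1+s}\Big|^2\Big)\ge\tfrac29(\operatorname{Re}s)|1+s|^{2J}.$$
Also
$$\mathbb E_q|1+s\sqrt y|^2\le|1+s|^2-(\operatorname{Re}s)\,h^2(\bar p,q),$$
and $h(\bar p,q)\ge h/4$. Jensen's inequality gives
$$\sum_j\mathbb E_q\log\frac{|a_j|}q\le-\frac{\gamma V}{144}+\log\frac5{\gamma|s|}.$$
By (3), $\mathbb E_q\log(q/b_j)\le\int(q-b_j)^2/b_j\le2\beta\zeta_jh^2$. Since $\gamma/144\ge6\beta$, adding these bounds yields
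$$\sum_j\mathbb E_qf_j\le-4\beta V+C\log(4/|s|).\tag{4}$$

**Step 3: the set $A_q$, and part (a).** Let $h(p_0,q)\le r$. The densities $\mu_j=a_j^{p_0,1}$ lie on the segment from $q$ to $p_0$, so $h(\mu_j,q)\le r$. Put $\lambda=\beta^5/10$ and $\xi=e^{\lambda f_j}-1$. By (3), $|\xi|\le2\lambda|f_j|\le1$ and $\xi\le\lambda f_j+\lambda^2f_j^2$.

The identity $\mu_j-q=2\sqrt q(\sqrt{\mu_j}-\sqrt q)+(\sqrt{\mu_j}-\sqrt q)^2$ shows that $\int\xi(\mu_j-q)\le\mathbb E_q\xi^2+2r^2$. Therefore
$$\mathbb E_{\mu_j}e^{\lambda f_j}\le1+\lambda\mathbb E_qf_j+5\lambda^2\mathbb E_qf_j^2+2r^2.$$
By (3), $5\lambda^2\sum_j\mathbb E_qf_j^2\le10\lambda^2\beta^{-4}V=\lambda\beta V$.

Now consider the following condition on $x\in\mathcal X^J$:
$$\sum_jf_j(x_j)\le-2\beta V+C_1D|s|^{-1/2}.\tag{5}$$
By (4) and Markov's inequality, it fails under $\bigotimes_j\mu_j$ with probability at most
$$\exp\big(-\lambda\beta V-\lambda C_1D|s|^{-1/2}+CD\log(4/|s|)\big).$$
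Sum over $p\in S_r$, using Lemma 1(a) with $m=J$ and $\theta=\lambda\beta|s|$. Since $\lambda$ is a constant multiple of $|s|^{1/4}$, the total is at most
$$\exp\big(CD\log(4/|s|)-cC_1D|s|^{-1/4}\big).\tag{6}$$

Choose a grid $\Gamma\subset\Omega$ such that every $\tilde s\in\Omega$ has some $s\in\Gamma$ with $|\tilde s-s|\le\beta^6|s|$, where $\beta$ is evaluated at $s$. In the annulus $2^{-l}<|s|\le2^{1-l}$, this takes at most $C2^{12l/20}$ points. For a large absolute constant $C_1$, the sum of (6) over $\Gamma$ is then at most $e^{-D}$.

Let $A_q$ be the set on which (5) holds for all $(p,s)\in S_r\times\Gamma$. This set does not depend on $p_0$, and (a) follows.

**Step 4: part (b).** Let $\tilde p\in\mathcal F$ and $\tilde s\in\Omega$. Choose $(p,s)\in S_r\times\Gamma$ with $h(p,\tilde p)\le r$ and $|\tilde s-s|\le\beta^6|s|$. We keep the notation of Step 1 for $(p,s)$.

We have $|\tilde s^2-s^2|\le3\beta^6|s|^2$, and so $|\tau_j^2+\tilde s^2|\ge\frac\gamma2(\tau_j^2+|s|^2)$. Hence
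$$|z_j(\tilde s)-z_j(s)|=\frac{\tau_j^2|\tilde s^2-s^2|}{|\tau_j^2+s^2||\tau_j^2+\tilde s^2|}\le\beta^4\zeta_j,\qquad|z_j(\tilde s)|\le\zeta_j/\beta.$$
Put $\tilde a_j=a_j^{\tilde p,\tilde s}$, $\eta_j=\tilde a_j-a_j$, and
$$U=\beta^{-1}|\tilde p-p|+\beta^4|p-q|,\qquad H=p+q+\tilde p.$$
Then $\int\eta_j=0$ and $|\eta_j|\le\zeta_jU/2$. Moreover,
$$\int\frac{U^2}H\le4\beta^{-2}r^2+4\beta^8h^2,\qquad\int g_j^2H\le6h^2+2r^2.\tag{7}$$
The second bound uses (3) and $\tilde p\le2p+2(\sqrt{\tilde p}-\sqrt p)^2$.

Apply (1) to $e^{-f_j}|\tilde a_j|=|b_j+w_j\eta_j|$, noting that $|w_j\eta_j|\le\beta^{-2}\zeta_jU$. Where $\tilde p\le2(p+q)$ we have $b_j\ge\beta\zeta_jH/3$, and elsewhere we have $U\ge H/3$. In both cases the minimum in (1) is at most $\frac12\beta^{-6}\zeta_jU^2/H$.

The linear term in (1) integrates to $\operatorname{Re}\int(w_j-1)\eta_j$, and
$$|(w_j-1)\eta_j|\le\tfrac12\beta^{-2}\zeta_jg_jU\le\tfrac14\zeta_j\big(\beta^2g_j^2H+\beta^{-6}U^2/H\big).$$
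Together with (7), these bounds give
$$\int e^{-f_j}|\tilde a_j|\le1+\zeta_j(\beta h^2+5\beta^{-8}r^2).$$
Since $\beta^{-8}|s|\le C$, the product over $j$ is at most $e^{\beta V+CD}$. Condition (5) holds on $A_q$, so
$$|\chi_q(\tilde s;\tilde p)|\le e^{-2\beta V+C_1D|s|^{-1/2}}\prod_j\int e^{-f_j}|\tilde a_j|\le e^{-\beta V+CD|s|^{-1/2}}.$$
Finally, $\beta\ge c|s|$, $h^2\ge\frac12h^2(\tilde p,q)-r^2$ and $|s|/2\le|\tilde s|\le2|s|$. This proves (b). ∎

## C Proof of Theorem 2, the extrapolation inequality

We first prove a version that involves the size of a net.

**Lemma 3.** *Let $\mathcal F,t,m$ be as in Theorem 2. Let $S=S_r$ be any set satisfying Definition 1 for $r=\sqrt{D/m}$. There is an absolute constant $c_0\in(0,1)$ such that, with $\omega=c_0t/m$, every finite signed measure $\sigma$ on $\mathcal F$ satisfies*
$$\|\sigma_m\|\le2e^{-D}\|\sigma\|+e^{CD}\|\sigma\|^{1-\omega}\Delta^\omega,\qquad\text{where }\Delta=|S|\big(\|\sigma_t\|+e^{-t}\|\sigma\|\big).$$

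*Proof.* Let $\phi:\mathcal X^m\to[-1,1]$, and let $\hat q$ be the estimator of Lemma 1. Put $J=C_0m$ for a large absolute integer $C_0$. Apply Lemma 2 with $121C_0D$ in place of $D$, so that its part (a) holds up to distance $11r$. Define
$$F(s;p)=\sum_{q\in S}\chi_q(s;p)\int_{\{\hat q=q\}}\phi\cdot\big(q+s^2(p-q)\big)^{\otimes m},\qquad G(s)=\int F(s;p)\,d\sigma(p).$$
The function $G$ is a polynomial in $s^2$ and the $z_j(s)$, so it is holomorphic for $\operatorname{Re}s>0$. We estimate it in three places.

*At $s=1$.* Here $F(1;p)=\mathbb E_p[\phi\,\chi_{\hat q}(1;p)]$ and $0\le\chi_q(1;p)\le1$. Lemmas 1(b) and 2(a) give
$$\Big|G(1)-\int\phi\,\sigma_m\Big|\le2e^{-D}\|\sigma\|.\tag{8}$$

*On $\Omega$.* By (1),
$$\|q+s^2(p-q)\|_1\le1+2|s|^2\int\min\Big\{\frac{(p-q)^2}q,|p-q|\Big\}\le1+12|s|^2h^2(p,q).$$
Choose $C_0$ so that $cC_0\ge13$, where $c$ is the constant in Lemma 2(b). The term of $F$ indexed by $q$ then has modulus at most $\exp(CD|s|^{-1/2}-m|s|^2h^2(p,q))$. Lemma 1(a), with $\theta=|s|^2/4$, gives
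$$|G(s)|\le\|\sigma\|\exp(C_2D|s|^{-1/2}).\tag{9}$$

*For real $0<s\le t/(20J)$.* Each term of $F$ is the expectation of a function of $J+m$ independent points, bounded by 1 in absolute value. Each point comes from $p$ with probability $z_j(s)/2$ or $s^2$, and from $q$ otherwise. By (2), the expected number of points from $p$ is at most $Js/2+ms^2\le t/10$. This number exceeds $t$ with probability at most $(e/10)^t\le e^{-t}$.

Condition on which points come from $p$, a choice whose law does not depend on $p$. If there are at most $t$ such points, the integral against $\sigma$ has absolute value at most $\|\sigma_t\|$. Summing over $q$, we get
$$|G(s)|\le\Delta.\tag{10}$$

It remains to continue from (10) to $s=1$. For $\operatorname{Re}v>0$, let $\psi(v)=(2+v+v^{19/20})/4$. Then $\psi(1)=1$, $|\psi(v)|\le1+|v|$, and
$$\operatorname{Re}\psi(v)\ge\frac12+\frac{|v|^{19/20}}{80}\ge\frac{|\psi(v)|^{19/20}}{80}.$$
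Thus $1/\psi(v)\in\Omega$. Define
$$g(v)=G(1/\psi(v))\exp\big(-2C_2D(1+\sqrt v)\big).$$
Since $\operatorname{Re}\sqrt v\ge\sqrt{|v|/2}$, (9) shows that $|g|\le\|\sigma\|$ on the right half plane. By (10), $|g|\le\Delta$ on the ray $[v_0,\infty)$, where $v_0=80J/t$.

In the half plane slit along this ray, the harmonic measure of the ray is $\frac2\pi\operatorname{Re}\arcsin(v/v_0)$. At $v=1$ it is at least $\omega=2/(\pi v_0)$. If $\Delta\le\|\sigma\|$, the maximum principle for $\log|g|$ gives $|g(1)|\le\|\sigma\|^{1-\omega}\Delta^\omega$. If $\Delta>\|\sigma\|$, the same bound is immediate. Combine it with (8) and take the supremum over $\phi$. ∎

*Proof of Theorem 2.* We remove the factor $|S|$ by spending half of the draws on localization. Put $\kappa=m/t$, and define $L\le t$ by $e^{-L}=\|\sigma_t\|+e^{-t}$. We choose a small constant $c_1\in(0,1)$ and then a large constant $C_3\ge2/c_1$.

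If $L\le C_3\kappa D$, then $\|\sigma_m\|\le1\le e^{c_1C_3D}e^{-c_1L/\kappa}$, as required. Otherwise put
$$\Lambda=c_1L/\kappa\ge D,\qquad u=\lfloor t/2\rfloor\ge t/3,\qquad R=11\sqrt{L/u}.$$
Let $\hat q$ be the estimator of Lemma 1 for $u$ draws. For each of its values $q$, define
$$d\sigma^q(p)=\Pr_p[\hat q=q]\,\mathbf 1\{h(p,q)\le R\}\,d\sigma(p).$$
Then $\sum_q\|\sigma^q\|\le1$, and the indicators remove total mass at most $e^{-L}$. Without the indicator, $\sigma^q_u$ would be the integral of $\sigma_{2u}$ over $\{\hat q=q\}$ in its first $u$ coordinates. Hence $\sum_q\|\sigma^q_u\|\le\|\sigma_{2u}\|+e^{-L}\le2e^{-L}$, and
$$\sum_q\big(\|\sigma^q_u\|+e^{-u}\|\sigma^q\|\big)\le3e^{-L/3}.$$

Apply Lemma 3 to $\sigma^q$ and the class $\{p\in\mathcal F:h(p,q)\le R\}$, with $(\Lambda,u)$ in place of $(D,t)$. Its scale is $r=\sqrt{\Lambda/m}\le R$. As the net, take the points of $S_r$ within $2R$ of $q$. When $C_3$ is large enough, their number is at most
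$$(4R/r)^D\le(80\kappa/\sqrt{c_1})^D\le e^{L/6}.$$
The exponent is $\omega=c_0u/m\ge c_0/(3\kappa)$. Summing over $q$ with Hölder's inequality gives
$$\|\sigma_m\|\le e^{-L}+2e^{-\Lambda}+e^{C\Lambda}\big(3e^{-L/6}\big)^\omega.$$
Here $\omega L/6\ge c_0\Lambda/(18c_1)$, and $C$ does not depend on $c_1$. For small $c_1$, the right side is therefore at most $6e^{-\Lambda}=6e^{-c_1Lt/m}$. ∎

## D Proof of Theorem 3, approximation of Lipschitz functions

Extend $f$ to a 1-Lipschitz function on all densities, with values in $[-1,1]$. If $t\ge D/\epsilon^2$, take $\Phi=f(\hat q)$, where $\hat q$ is the estimator of Lemma 1 for $\lfloor D/\epsilon^2\rfloor$ draws.

Otherwise put $L=C_4D^2/(t\epsilon^2)$ for a large constant $C_4$. The hypothesis on $t$ ensures that $L\le t$. We claim that every finitely supported signed measure $\sigma$ on $\mathcal F$ with $\|\sigma\|\le1$ satisfies
$$\int f\,d\sigma\le C\epsilon+e^L\|\sigma_t\|.\tag{11}$$
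This is clear if $\|\sigma_t\|\ge e^{-L}$, so assume the opposite.

Let $m_j=4^jt$ for $0\le j\le k$, where $k$ is the largest integer with $m_k\le D/\epsilon^2$. Then $r_j=\sqrt{D/m_j}$ lies in $[\epsilon,2^{k-j+1}\epsilon]$, and $L\ge C_4D4^k$. For large $C_4$, Theorem 2 gives
$$\|\sigma_{m_j}\|\le e^{CD}(2e^{-L})^{c4^{-j}}\le\exp(-2\cdot4^{k-j}).$$

Let $\hat q_j$ be the estimator of Lemma 1 applied to the first $m_j$ draws, and let $\phi_j=f(\hat q_j)$. Then $\mathbb E_p(\phi_j-f(p))^2\le Cr_j^2$ for $p\in\mathcal F$. Since $|\sigma_{m_j}|\le\int p^{\otimes m_j}d|\sigma|(p)$, the Cauchy–Schwarz inequality gives
$$\Big|\int(\phi_j-\phi_{j-1})\,\sigma_{m_j}\Big|\le Cr_j\|\sigma_{m_j}\|^{1/2}.$$
Telescoping, we obtain
$$\int f\,d\sigma\le Cr_k+\|\sigma_t\|+C\epsilon\sum_{i\ge0}2^ie^{-4^i},$$
which proves (11).

The function $(\Phi,\sigma)\mapsto\int f\,d\sigma-\int\Phi\,\sigma_t$ is affine in each argument. It is continuous in $\Phi$ on the weak-$*$ compact ball $\{\|\Phi\|_\infty\le e^L\}$. The minimax theorem [5] and (11) give
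$$\min_\Phi\sup_\sigma\Big(\int f\,d\sigma-\int\Phi\,\sigma_t\Big)=\sup_\sigma\Big(\int f\,d\sigma-e^L\|\sigma_t\|\Big)\le C\epsilon.$$
Take a minimizer $\Phi$ and let $\sigma=\pm\delta_p$. ∎

## E Proof of Theorem 1 and Corollary 1

We first find a candidate $Z$ with $\mathcal F\subseteq Z^+$. The set $S_\epsilon$ has at most $N$ points, and we may assume that each is within $\epsilon$ of a member of $\mathcal F$. Replace each point by a center within $\epsilon$ of that member, and call the resulting set $Z$. Then $\mathcal F\subseteq Z^+$, and every point of $Z^+$ is within $4\epsilon$ of $\mathcal F$.

For $r\ge8\epsilon$, the set $S_{r/2}$ is therefore an $r$-net of $Z^+$. A ball of radius $R\ge r$ contains at most $(4R/r)^D\le(2R/r)^{2D}$ of its points. Thus $Z$ is a candidate.

There are at most $M^N$ candidates, so Algorithm 1 uses at most $(3M/\epsilon)^{2N}$ statistics. Each is bounded by $B=\exp(CD^2/(t\epsilon^2))$. By Hoeffding's inequality, all of them satisfy $|\hat\Phi-\int\mathbb E_p\Phi\,dP|\le\epsilon$, except with probability at most
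$$2(3M/\epsilon)^{2N}\exp\big(-n\epsilon^2/(2B^2)\big)\le\delta.$$
On this event $P$ is feasible in step 3. The output $Q$ is then supported on some $Y^+$, and $|\int\mathbb E_p\Phi\,d(P-Q)|\le3\epsilon$ for every statistic.

Let $f$ be 1-Lipschitz on $Z^+\cup Y^+$. After adding a constant, it takes values in $[-1,1]$. It is uniformly within $7\epsilon$ of a function chosen in step 1, and hence within $C\epsilon$ of $p\mapsto\mathbb E_p\Phi$ for one of the statistics. So $\int f\,d(P-Q)\le C\epsilon$, and Kantorovich duality proves the theorem. The argument for $P_{pop}$ is identical.

For Corollary 1, take $\mathcal G=\mathcal F$, $M\le(3/\epsilon)^D$ and $\delta=\epsilon$. The condition on $n$ holds if both $(C/\epsilon)^{D+3}$ and $\exp(CD^2/(t\epsilon^2))$ are at most $\sqrt n$. These conditions and $t\ge CD/\epsilon$ hold when $\epsilon$ is a large constant multiple of the stated rate. If this $\epsilon$ exceeds $1/8$, the bound is trivial. ∎

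## F Proof of Proposition 1, the lower bound

For $\theta\in[-1,1]^d$, let $p_\theta(j,y)=(1+y\theta_j)/(2d)$ on $\{1,\dots,d\}\times\{\pm1\}$. This class is convex, so its dimension is at most $4d$ by Section 3.2. We have $h(p_\theta,p_{\theta'})\ge\|\theta-\theta'\|_1/(2d)$.

For $0<\rho\le1$, a volume comparison gives a set $\Theta_\rho\subset[-\rho,\rho]^d$ whose densities are $6\epsilon$-separated, with
$$|\Theta_\rho|\ge\frac{(2\rho)^d\,d!}{(24d\epsilon)^d}\ge\Big(\frac\rho{33\epsilon}\Big)^d.$$

For an integer $\ell\ge d$, the polynomials in $\theta$ of degree at most $\ell$ form a space of dimension less than $(6\ell/d)^d$. If $\rho\ge200\epsilon\ell/d$, some nonzero signed measure on $\Theta_\rho$ therefore annihilates all of them. Its normalized positive and negative parts are populations $P,P'$ with equal moments up to degree $\ell$ and $\|P-P'\|_W\ge6\epsilon$. The estimator distinguishes these populations, so
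$$n\|P_t-P'_t\|\ge2/3.\tag{12}$$

*The bound on $t$.* Assume $\epsilon\le1/200$. If $t\le d/(200\epsilon)$, take $\ell=\max\{t,d\}$ and $\rho=1$. Then $P_t=P'_t$, which contradicts (12). Hence $t>d/(200\epsilon)$.

*The term $d^2/(t\epsilon^2)$.* Let $\ell=\lfloor10^{-6}d^2/(t\epsilon^2)\rfloor$, and suppose that $\ell\ge d$. Take $\rho=200\epsilon\ell/d$. The bound on $t$ gives $\rho\le1$, and we also have $et\rho^2/\ell\le1/4$. Put $\sigma=P-P'$. By the Cauchy–Schwarz inequality and moment matching,
$$\|\sigma_t\|^2\le\iint\Big(1+\frac{\langle\theta,\theta'\rangle}d\Big)^td\sigma(\theta)\,d\sigma(\theta')\le4\sum_{j>\ell}\binom tj\rho^{2j}\le4\cdot4^{-\ell}.$$
So (12) gives $n\ge2^\ell/3$. Whether or not $\ell\ge d$, we conclude that $\ell\le\max\{d,\log_2(3n)\}$.

*The term $d\log(1/\epsilon)$.* Let $P$ be uniform on $\Theta_1$. Let $P'$ be the empirical measure of $k=\lfloor|\Theta_1|/2\rfloor$ independent draws from $P$. Every realization satisfies $\|P-P'\|_W\ge3\epsilon$. Sampling $n$ individuals from the random $P'$ can be coupled with sampling them from $P$, unless one of the $k$ indices is used twice. That event has probability at most $n^2/(2k)$. Hence $n^2\ge2k/3$, and $\log n\ge cd\log(1/\epsilon)$ for $\epsilon\le c$.

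Combining the last two bounds proves the proposition. ∎
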